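\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{deff}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ee}{\varepsilon}
\newcommand{\hd}{h^{\circ}}
\newcommand{\Nd}{N^{\circ}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The dual entropy of measures and a dual entropy power inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the relative entropy, the optimization problem of Hou and Ye splits into Shannon's entropy and a second functional, which we call the dual entropy. It is finite for every integrable law on $\R^n$ not carried by a hyperplane, discrete laws included. On this class we prove an entropy power inequality for the dual entropy and determine its equality cases. The deficit controls the distance in probability between the one-dimensional marginals and those of a single Gaussian vector, with the optimal exponent and a constant independent of the dimension. The proofs rest on an exact martingale formula. We also show that the dual entropy satisfies all the Anantharam--Jog--Nair inequalities with the same constants as Shannon's entropy and that, on the real line, it increases along the central limit theorem.
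\end{abstract}

\begin{IEEEkeywords}
dual affine surface area, dual Brunn--Minkowski theory, entropy power inequality, the $f$-divergence, moment measure, stability, stochastic localization.
\end{IEEEkeywords}

\section{Introduction}

Let $X$ be a random vector in $\R^n$ with density $p$. Its entropy and entropy power are
$$h(X)=-\int_{\R^n}p\log p\,dx\qquad\mathrm{and}\qquad N(X)=\frac{e^{2h(X)/n}}{2\pi e}.$$
The entropy power inequality of Shannon and Stam \cite{Stam} states that $N(X_1+X_2)\ge N(X_1)+N(X_2)$ for independent $X_1,X_2$. It is the counterpart of the Brunn--Minkowski inequality in information theory, with $h(X)$ in the role of the logarithm of the volume $|K|$ of a convex body \cite{CC}. Convex geometry also has a dual inequality, due to Firey \cite{Firey}: the polars of convex bodies with the origin in their interiors satisfy $|(K+L)^\circ|^{-1/n}\ge |K^\circ|^{-1/n}+|L^\circ|^{-1/n}$. One may ask which entropy plays the role of $-\log|K^\circ|$, and whether it has an entropy power inequality.

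A candidate comes from the dual Brunn--Minkowski theory for measures proposed by Hou and Ye \cite{HY}. For a positive function $q$, let $q^\circ(y)=\inf_x e^{-\ip xy}/q(x)$. They define the dual functional Orlicz affine surface area of a measure $P$ with positive density $p$ by optimizing an $f$-divergence:
\begin{equation}\label{HY}
\widetilde\Omega_\phi(P)=\inf_{q\in\mathcal D}\int_{\R^n}\phi\Big(\frac{\int q^\circ}{(2\pi)^{n/2}}\cdot\frac qp\Big)\,p\,dx,\qquad
\mathcal D=\Big\{q>0:\int q\int q^\circ\le(2\pi)^n\Big\}.
\end{equation}
Here $\phi$ is positive, decreasing and strictly convex. Consider the limiting case $\phi=-\log$, which gives the relative entropy. If $P$ is the law of a centered vector $X$ of finite entropy, then (\ref{HY}) equals $\hd(X)-h(X)$ up to an additive constant (Subsection \ref{ss:HY}), where
\begin{equation}\label{def}
\hd(X)=\inf_\psi\Big\{\E\psi(X)-\log\int_{\R^n}e^{-\psi^*}dy\Big\}+n\log(2\pi)
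\end{equation}
and $\psi^*$ is the Legendre transform of $\psi$. We call $\hd$ the dual entropy, and we put $\Nd=e^{2\hd/n}/(2\pi e)$. No density is needed in (\ref{def}). For example, a random sign has $\Nd=\pi/(2e)$.

The minimization in (\ref{def}) is well known. Cordero-Erausquin and Klartag \cite{CK} used it to construct moment measures, and Santambrogio \cite{San} described it by optimal transport. The bound $h\le\hd$ is a form of the functional Blaschke--Santal\'o inequality, or of Fathi's symmetrized Talagrand inequality \cite{Fathi}. Its behavior under the addition of measures is also understood: concavity under mixtures corresponds to a functional Kneser--S\"uss inequality, see Chasioti and Hoehner \cite{CH}. To our knowledge, its behavior under the addition of independent random vectors has not been studied.

In this paper we prove the dual entropy power inequality
\begin{equation}\label{EPI}
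\Nd(X_1+X_2)\ge\Nd(X_1)+\Nd(X_2)
\end{equation}
for independent integrable random vectors, neither of which is carried by a hyperplane. Equality holds exactly for Gaussian vectors with proportional covariances (Theorem \ref{t:EPI}). Under the same assumptions we prove a stability estimate for all one-dimensional marginals, with an absolute constant and the optimal exponent (Theorem \ref{t:stab}). For the stability of Shannon's inequality, compare \cite{EM}, which treats log-concave laws, and the qualitative result \cite{EGK}. Both of our theorems come from a martingale formula (Theorem \ref{t:mart}). For centered square integrable laws it takes the following form: in the formula of Eldan and Mikulincer \cite{EM} for the relative entropy, replacing the weight $1/(1-t)$ by $1/t$ replaces $h$ by $\hd$. One of the two inequalities in this formula is implicit in the work of Courtade, Fathi and Mikulincer \cite{CFM}. The new point is that it is attained, by a martingale whose volatility is bounded at each time before the last, whatever the law of $X$. Finally, we transfer the inequalities of Anantharam, Jog and Nair \cite{AJN} to $\hd$ (Theorem \ref{t:AJN}), and for $n=1$ we prove the analogue of the monotonicity theorem of Artstein, Ball, Barthe and Naor \cite{ABBN} (Theorem \ref{t:mono}).

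\section{The dual entropy of measures}

In this section we define the dual entropy and attach a martingale to each law.

\subsection{Definition and moment measures}

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix, and $\|\cdot\|$ for the operator norm. The letter $Z$ denotes a standard Gaussian vector independent of the other variables. Let $\cP_n$ be the class of random vectors $X$ in $\R^n$ such that $\E|X|<\infty$ and no affine hyperplane contains $X$ almost surely.

\begin{deff}
Let $X\in\cP_n$ be centered. A Borel function $\psi:\R^n\to\R$ is admissible if $\int e^{-\psi^*}>0$ and $\E\psi(X)<\infty$, where $\psi^*(y)=\sup_x\{\ip xy-\psi(x)\}$. The dual entropy $\hd(X)$ is given by (\ref{def}), with the infimum over admissible $\psi$. For general $X\in\cP_n$ we set $\hd(X)=\hd(X-\E X)$.
\end{deff}

\noindent{\bf Remark.} The condition $\int e^{-\psi^*}>0$ provides an affine minorant of $\psi$, so $\E\psi(X)$ is well defined. Replacing $\psi$ by $\psi^{**}\le\psi$, one may restrict the infimum to convex functions. Jensen's inequality then gives
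\begin{equation}\label{jensen}
\hd(X+X')\ge\hd(X)\qquad\text{if $X'$ is integrable and independent of $X$.}
\end{equation}

Call a random vector $Y$ \emph{regular} if it has a log-concave density $\rho=e^{-\varphi}$ in the Sobolev space $W^{1,1}(\R^n)$. We take $\varphi$ lower semicontinuous and call $X=\nabla\varphi(Y)$ the \emph{score} of $Y$. Then
\begin{equation}\label{ibp}
\E[f(Y)X]=\E\nabla f(Y)
\end{equation}
for every bounded $C^1$ function $f$ with bounded gradient. The score is centered and belongs to $\cP_n$, since no directional derivative of $\rho$ vanishes identically. For an invertible matrix $T$, the score of $T^{-t}Y$ is $TX$.

\begin{thm}[{\cite[Theorem 2]{CK}}]\label{t:CK}
Every centered $X\in\cP_n$ has the law of the score of a regular random vector.
\end{thm}

In \cite{CK} the function $\varphi$ is essentially continuous: it is lower semicontinuous, and its discontinuities form a set of $(n-1)$-dimensional measure zero. Hence $\rho$ is continuous and log-concave, and so absolutely continuous, on almost every line parallel to a coordinate axis. As $\int|\nabla\rho|=\E|X|<\infty$, this gives $\rho\in W^{1,1}$, as stated above.

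\subsection{The martingale of a score}\label{ss:loc}

We use Eldan's stochastic localization \cite{Eldan} in its filtering form, see e.g. \cite{KP}. Let $Y$ have a log-concave density $\rho$. Let $\beta$ be an independent Brownian motion, let $\theta_s=sY+\beta_s$, and let $(\cF_s)$ be the filtration of $\theta$. Given $\cF_s$, the density of $Y$ is proportional to
$$\rho(y)\exp\big(\ip{\theta_s}y-s|y|^2/2\big).$$
Denote its mean by $a_s=a(s,\theta_s)$ and its covariance by $A_s$. The following facts are standard. The process $B_s=\theta_s-\int_0^sa_r\,dr$ is an $(\cF_s)$-Brownian motion, and
\begin{equation}\label{loc}
da_s=A_s\,dB_s,\qquad 0\le A_s\le I/s,\qquad A_s+\int_0^sA_r^2\,dr\ \text{ is a continuous martingale.}
\end{equation}
Put $m(s)=\E\tr A_s$ and $h_S=h(Y+Z/\sqrt S)$. By \cite{GSV}, the mutual information between $Y$ and $\theta_S$ is
\begin{equation}\label{mmse}
h(Y)-h(Y\,|\,\theta_S)=h_S-\frac n2\log\frac{2\pi e}S=\frac12\int_0^Sm(s)\,ds .
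\end{equation}
By (\ref{loc}), $m'(s)=-\E|A_s|^2$, so that
\begin{equation}\label{parts}
\int_0^Ss\,\E|A_s|^2\,ds=\int_0^Sm(s)\,ds-Sm(S).
\end{equation}
Comparison with a Gaussian density gives $h(Y|\theta_S)\le\frac n2\log\frac{2\pi}S+\frac S2m(S)$. With (\ref{mmse}) and (\ref{parts}), this yields
\begin{equation}\label{ent}
h(Y)\le h_S-\frac n2+\frac S2m(S)=\frac n2\log\frac{2\pi}S+\int_0^S\E\Big[\tr A_s-\frac s2|A_s|^2\Big]ds.
\end{equation}

\begin{lem}\label{l:Q}
Let $Y$ be regular with score $X$, and put $Q_s=I-sA_s$, so that $0\le Q_s\le I$.

\noindent{\rm(i)} The martingale $M_s=\E[X|\cF_s]$ equals $\int_0^sQ_r\,dB_r$ and converges to $X$ almost surely.

\noindent{\rm(ii)} The process $sQ_s-\int_0^sQ_r^2\,dr$ is a continuous martingale. For $s>0$, the matrix $s\,\E Q_s=\int_0^s\E Q_r^2\,dr$ is the Fisher information matrix of $Y+Z/\sqrt s$.
\end{lem}

\begin{proof}
Formula (\ref{ibp}) with $f(y)=\exp(\ip\theta y-s|y|^2/2)$ gives $M_s=\theta_s-sa_s$. Hence $dM_s=dB_s-s\,da_s=Q_s\,dB_s$. The vector $Y=\lim\theta_s/s$ is $\cF_\infty$-measurable, and so is $X$. This proves (i).

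By (\ref{loc}), the drift of $sQ_s=sI-s^2A_s$ is $I-2sA_s+s^2A_s^2=Q_s^2$. The process in (ii) is therefore a local martingale, and it is bounded on bounded intervals. Finally, differentiating the density of $\theta_s/s=Y+\beta_s/s$ shows that its score is $\theta_s-sa_s=M_s$, whose covariance is $\int_0^s\E Q_r^2\,dr$.
\end{proof}

\section{An interpretation of the dual entropy}

\subsection{A martingale formula}

For a progressively measurable $n\times n$ matrix process $R$ with $\E\int_0^S|R_s|^2ds<\infty$, let
$$V_S(R)=\frac n2\log(2\pi S)-\frac12\int_0^S\E|I-R_s|^2\,\frac{ds}s\in[-\infty,\infty).$$

\begin{thm}\label{t:mart}
{\rm(i)} Let $X\in\cP_n$ be centered, let $B$ be a Brownian motion for some filtration $(\cF_s)$, and assume that $\E[X|\cF_S]=\int_0^SR_s\,dB_s$ with $R$ as above. Then $\hd(X)\ge V_S(R)$.

\noindent{\rm(ii)} Let $X$ be the score of a regular $Y$, and let $Q$ be as in Lemma \ref{l:Q}. Then
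\begin{equation}\label{main}
\hd(X)=\lim_{S\to\infty}V_S(Q)=n\log(2\pi e)-h(Y).
\end{equation}
\end{thm}

The equality of the outer terms in (\ref{main}) is known \cite{CK,San}, and the proof below recovers it. Part (i) is a version of the coupling estimate in \cite{CFM}.

\begin{proof}
(i) Let $\psi$ be admissible. Since $\psi^*\ge-\psi(0)$, the number $z_k=\int_{|y|\le k}e^{-\psi^*}$ is finite, and it is positive for large $k$. Let $W$ have the log-concave density $z_k^{-1}e^{-\psi^*}\one_{\{|y|\le k\}}$, so that $h(W)=\E\psi^*(W)+\log z_k$.

We apply Subsection \ref{ss:loc} to $W$. As $W$ is bounded, $a(s,\theta)$ is bounded and uniformly Lipschitz in $\theta$. We may thus solve $d\theta_s=a(s,\theta_s)ds+dB_s$, $\theta_0=0$, with the given Brownian motion $B$, and the solution has the law of $(sW+\beta_s)$. In particular $\E\psi^*(a_S)\le\E\psi^*(W)$ by Jensen's inequality. The inequality $\psi(X)+\psi^*(a_S)\ge\ip X{a_S}$ and It\^o's isometry give
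$$\E\psi(X)-\log z_k\ge\E\ip X{a_S}-h(W)=\int_0^S\E\tr(R_sA_s)\,ds-h(W).$$
By (\ref{ent}), the right side is at least
$$\int_0^S\E\Big[\tr\big((R_s-I)A_s\big)+\frac s2|A_s|^2\Big]ds-\frac n2\log\frac{2\pi}S\ \ge\ V_S(R)-n\log(2\pi),$$
because the bracket is at least $-|R_s-I|^2/(2s)$. Let $k\to\infty$ and take the infimum over $\psi$.

(ii) Since $I-Q_s=sA_s$, formulas (\ref{mmse}) and (\ref{parts}) give
$$V_S(Q)=n\log(2\pi)+\frac n2-h_S+\frac S2m(S).$$
The vector $Y$ has finite variance and finite entropy, so $h_S\to h(Y)$. Then (\ref{ent}) and $Sm(S)\le n$ force $Sm(S)\to n$. This proves the second equality in (\ref{main}). Part (i) and Lemma \ref{l:Q} give $\hd(X)\ge n\log(2\pi e)-h(Y)$.

For the opposite inequality, translate $Y$ so that $\varphi(0)<\infty$. Then $\ip XY\ge\varphi(Y)-\varphi(0)$ is bounded below. Let $0\le\chi\le1$ be smooth, compactly supported and equal to $1$ near the origin. By (\ref{ibp}),
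$$\E\big[\chi(Y/k)\ip XY\big]=\E\big[n\chi(Y/k)+\ip{\nabla\chi(Y/k)}{Y/k}\big]\to n,$$
so $\E\ip XY\le n$ by Fatou's lemma. The functions $\psi_k(x)=\sup_{|y|\le k}\{\ip xy-\varphi(y)\}$ are Lipschitz and admissible for large $k$. They satisfy $\int e^{-\psi_k^*}=\PP(|Y|\le k)\to1$ and $\psi_k(X)\le\varphi^*(X)=\ip XY-\varphi(Y)$. Hence $\hd(X)\le n-h(Y)+n\log(2\pi)$.
\end{proof}

By (\ref{main}) and Theorem \ref{t:CK}, the dual entropy is finite on $\cP_n$, equals $h$ on Gaussian vectors, and satisfies
\begin{equation}\label{affine}
\hd(TX)=\hd(X)+\log|\det T|\qquad\text{for invertible }T.
\end{equation}

Let $X\in\cP_n$ be centered and square integrable. Its relative entropy with respect to $Z$ is given by \cite{EM} (see also \cite[Lemma 2]{CFM})
\begin{equation}\label{follmer}
h(Z)+\frac{\E|X|^2-n}2-h(X)=\inf_\Gamma\ \frac12\int_0^1\frac{\E|\Gamma_t-I|^2}{1-t}\,dt .
\end{equation}
Here $\Gamma$ ranges over the square integrable progressively measurable matrix processes such that $\int_0^1\Gamma_t\,dB_t$ has the law of $X$. The dual entropy corresponds to the reversed weight.

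\begin{cor}\label{c:rev}
For centered and square integrable $X\in\cP_n$,
\begin{equation}\label{reversed}
h(Z)+\frac{\E|X|^2-n}2-\hd(X)=\min_\Gamma\ \frac12\int_0^1\frac{\E|\Gamma_t-I|^2}{t}\,dt ,
\end{equation}
where the minimum is over all such representations, on any filtered probability space.
\end{cor}

\begin{proof}
The substitution $t=s/(1+s)$, $\Gamma_t=(1+s)R_s$ turns stochastic integrals of $R$ over $[0,\infty)$ into stochastic integrals of $\Gamma$ over $[0,1]$, and conversely. We have $ds/s=dt/(t(1-t))$ and $I-R_s=tI-(1-t)(\Gamma_t-I)$. Expanding the square gives
$$|I-R_s|^2\,\frac{ds}s=\Big(\frac{nt}{1-t}-\big(|\Gamma_t|^2-n\big)+\frac{|\Gamma_t-I|^2}t\Big)dt.$$
Since $\int_0^{S/(1+S)}\frac t{1-t}dt=\log S-1+o(1)$, we obtain
$$\lim_{S\to\infty}V_S(R)=h(Z)+\frac{\E|X|^2-n}2-\frac12\int_0^1\frac{\E|\Gamma_t-I|^2}t\,dt.$$
Now apply Theorem \ref{t:mart}. The process $Q$ is allowed because $\E\int_0^\infty|Q_s|^2ds=\E|X|^2$.
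\end{proof}

\subsection{Connection with the optimization problem (\ref{HY})}\label{ss:HY}

Let $X\in\cP_n$ be centered, with law $P$, positive density $p$ and finite entropy. Write $q=e^{-\psi}$, so that $q^\circ=e^{-\psi^*}$. Only functions with $\int q^\circ>0$ enter (\ref{HY}). For $\phi=-\log$ the integral in (\ref{HY}) equals
$$\E\psi(X)-\log\int e^{-\psi^*}-h(X)+\frac n2\log(2\pi).$$
Adding a linear function to an admissible $\psi$ translates $\psi^*$ and leaves this expression unchanged. As $\hd(X)>-\infty$, the function $e^{-\psi^*}$ is integrable, and we may place its barycenter at the origin. Then $q\in\mathcal D$ by the functional Blaschke--Santal\'o inequality \cite{AKM,Lehec}. So the constraint in (\ref{HY}) can be dropped, and
$$\widetilde\Omega_{-\log}(P)+\frac n2\log(2\pi)=\hd(X)-h(X).$$
For square integrable $X$, this is the difference of the two control problems (\ref{follmer}) and (\ref{reversed}).

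The same choice of $\psi$, together with $h(X)\le\E\psi(X)+\log\int e^{-\psi}$, gives $h(X)\le\hd(X)$. A quadratic $\psi$ gives an upper bound, and so for square integrable $X$
$$N(X)\le\Nd(X)\le(\det\Cov X)^{1/n}.$$

\section{A dual entropy power inequality}

\subsection{The inequality}

\begin{thm}\label{t:EPI}
Let $X_1,X_2\in\cP_n$ be independent, and let $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$. Then
\begin{equation}\label{deficit}
\ee:=\hd\big(\sqrt{\lambda_1}X_1+\sqrt{\lambda_2}X_2\big)-\lambda_1\hd(X_1)-\lambda_2\hd(X_2)\ge0,
\end{equation}
with equality if and only if $X_1,X_2$ are Gaussian with the same covariance. Moreover (\ref{EPI}) holds, with equality if and only if $X_1,X_2$ are Gaussian with proportional covariances.
\end{thm}

\begin{proof}
We combine two martingales as Eldan and Mikulincer \cite{EM} do for Shannon's entropy. We may assume that $X_i$ is the score of a regular $Y_i$. Carry out the construction of Lemma \ref{l:Q} independently for $i=1,2$, which gives $B^i,Q^i,M^i$, and use the joint filtration. Put
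$$R_s=\big(\lambda_1(Q^1_s)^2+\lambda_2(Q^2_s)^2\big)^{1/2},\qquad\overline Q_s=\lambda_1Q_s^1+\lambda_2Q_s^2.$$
The martingale $\sqrt{\lambda_1}M^1+\sqrt{\lambda_2}M^2$ has quadratic variation $\int R_s^2\,ds$. After an independent enlargement of the probability space, it equals $\int R_s\,dB_s$ for a Brownian motion $B$. Since $|R_s|^2=\lambda_1|Q_s^1|^2+\lambda_2|Q_s^2|^2$,
$$V_S(R)=\lambda_1V_S(Q^1)+\lambda_2V_S(Q^2)+\int_0^S\E\tr(R_s-\overline Q_s)\,\frac{ds}s.$$
We also have
\begin{equation}\label{square}
R_s^2-\overline Q_s^{\,2}=\lambda_1\lambda_2(Q_s^1-Q_s^2)^2\ge0,
\end{equation}
so $R_s\ge\overline Q_s$ by operator monotonicity of the square root. Apply Theorem \ref{t:mart}(i) to $R$ and Theorem \ref{t:mart}(ii) to $Q^1,Q^2$. Letting $S\to\infty$, we get
\begin{equation}\label{remainder}
\ee\ge\int_0^\infty\E\tr(R_s-\overline Q_s)\,\frac{ds}s\ge0.
\end{equation}
Gaussian vectors with the same covariance give $\ee=0$. The converse follows from Theorem \ref{t:stab} below, whose proof uses only (\ref{square}) and (\ref{remainder}) from this one.

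For (\ref{EPI}), take $\lambda_i=\Nd(X_i)/(\Nd(X_1)+\Nd(X_2))$. By (\ref{affine}), both vectors $X_i/\sqrt{\lambda_i}$ have dual entropy power $\Nd(X_1)+\Nd(X_2)$, and (\ref{deficit}) for these vectors is (\ref{EPI}). Equality forces them to be Gaussian with the same covariance. Conversely, Gaussian vectors with proportional covariances give equality in (\ref{EPI}).
\end{proof}

By (\ref{main}), Theorem \ref{t:EPI} can be stated with Shannon's entropy alone. Recall that the law of the score of $Y$ is called the moment measure of $Y$.

\begin{cor}
Let $Y_1,Y_2,Y$ be regular, with moment measures $\mu_1$, $\mu_2$ and $\mu_1*\mu_2$. Then
$$\frac1{N(Y)}\ge\frac1{N(Y_1)}+\frac1{N(Y_2)},$$
with equality if and only if $\mu_1,\mu_2$ are Gaussian with proportional covariances.
\end{cor}

\subsection{Stability}

\begin{thm}\label{t:stab}
Let $X_1,X_2\in\cP_n$ be independent and centered, and let $\ee$ be the deficit (\ref{deficit}). There are a positive definite matrix $\Sigma$ and couplings $(X_i,G_i)$, $i=1,2$, in which $G_i$ is a centered Gaussian vector with covariance $\Sigma$, such that
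\begin{equation}\label{stab}
\PP\Big(|\ip{X_i-G_i}v|>r\sqrt{\ip{\Sigma v}v}\Big)\le\frac{600}r\sqrt{\frac\ee{\lambda_1\lambda_2}}
\qquad\text{for all }v\ne0\text{ and }0<r\le1.
\end{equation}
\end{thm}

By (\ref{remainder}), the independent processes $Q^1$ and $Q^2$ are close, so they should be nearly deterministic. The difficulty is that (\ref{remainder}) controls their large eigenvalues only in $L^1$, while It\^o's isometry requires $L^2$. Steps 2 and 4 of the proof deal with these eigenvalues.

\begin{proof}
If $\ee/(\lambda_1\lambda_2)\ge1/12000$, the right side of (\ref{stab}) exceeds $1$. Otherwise fix any $\eta$ with $\ee/(\lambda_1\lambda_2)<\eta\le1/12000$. We prove (\ref{stab}) with the right side $600\sqrt\eta/r$. This suffices, because the construction does not depend on $\eta$. Put $L=60$.

\vskip1mm\noindent\emph{Step 1: a choice of coordinates.}
The statement is invariant when the same invertible linear map is applied to $X_1$ and $X_2$. We claim that, after such a map,
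\begin{equation}\label{position}
L\,\E Q^1_L+L\,\E Q^2_L=I.
\end{equation}
For positive definite $K$ let
$$F(K)=h(Y_1+K^{1/2}Z)+h(Y_2+K^{1/2}Z)-\frac1{2L}\log\det K.$$
Every log-concave vector $W$ in $\R^n$ satisfies $h(W)\ge\frac12\log\det\Cov W-C_n$. Hence $F(K)\ge\log\det(bI+K)-\frac1{2L}\log\det K-2C_n$ for some $b>0$. This tends to infinity when an eigenvalue of $K$ tends to $0$ or $\infty$, so $F$ has a minimizer $K$. By de Bruijn's identity, the gradient of $K\mapsto h(Y_i+K^{1/2}Z)$ is half the Fisher information matrix of $Y_i+K^{1/2}Z$. At the minimizer these two Fisher matrices therefore add up to $(LK)^{-1}$. Replace $Y_i$ by $(LK)^{-1/2}Y_i$ and $X_i$ by $(LK)^{1/2}X_i$. The Fisher matrices of $Y_i+Z/\sqrt L$ now add up to $I$, which is (\ref{position}) by Lemma \ref{l:Q}(ii).

In these coordinates, keep the notation of the previous proof and put $\kappa_s=2\tr(R_s-\overline Q_s)/(\lambda_1\lambda_2)$. For a unit vector $v$, formula (\ref{square}) gives
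$$\lambda_1\lambda_2|(Q_s^1-Q_s^2)v|^2=\ip{(R_s-\overline Q_s)v}{(R_s+\overline Q_s)v}.$$
Here $\|R_s-\overline Q_s\|\le\tr(R_s-\overline Q_s)$ and $|\overline Q_sv|\le|R_sv|\le\max_i|Q_s^iv|$. Together with (\ref{remainder}), this shows that
\begin{equation}\label{kappa}
|(Q_s^1-Q_s^2)v|^2\le\kappa_s\max_i|Q_s^iv|\quad\text{for all unit }v,\qquad\int_0^\infty\E\kappa_s\,\frac{ds}s\le2\eta .
\end{equation}

\vskip1mm\noindent\emph{Step 2: large eigenvalues are rare.}
Let $D_s^i$ be the event $\{\|Q_s^i\|>L/s\}$, which is empty for $s\le L$. For $S\ge L$ put
$$J_S^i=\int_L^S\|Q_s^i\|\one_{D_s^i}\,\frac{ds}s.$$
We claim that
\begin{equation}\label{rare}
\E J^i_\infty\le24\eta,\qquad i=1,2.
\end{equation}
Fix a unit vector $v$, and let $U_s=U_s^{i,v}=s\ip{Q_s^iv}v\ge0$. By Lemma \ref{l:Q}(ii), the drift of $U$ is
\begin{equation}\label{drift}
|Q_s^iv|^2\le U_s\|Q_s^i\|/s.
\end{equation}
Thus $U_s\exp(-\int_L^s\|Q_t^i\|\,dt/t)$, $s\ge L$, is a nonnegative continuous supermartingale. Its initial mean is at most $1$ by (\ref{position}). Since $\int_L^S\|Q_t^i\|\,dt/t\le1+J_S^i$, the maximal inequality gives
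\begin{equation}\label{maximal}
\PP\Big(\sup_{L\le s\le S}U_s^{i,v}\ge\Lambda\Big)\le\frac{e^2}\Lambda+\PP(J_S^i>1)\le\frac{e^2}\Lambda+\E J_S^i,\qquad\Lambda>0.
\end{equation}
The function $f(S)=\max_i\E J_S^i$ is continuous, because $\|Q_s^i\|\le1$, and $f(L)=0$. Suppose that $f(S)\le1/4$. As $e^2/30<1/4$, inequality (\ref{maximal}) with $\Lambda=L/2$ shows that
\begin{equation}\label{half}
\PP\big(\ip{Q_s^iv}v\le L/(2s)\big)\ge1/2\qquad\text{for }L\le s\le S,\ |v|=1,\ i=1,2.
\end{equation}
Fix $s\in[L,S]$. Let $w$ be a unit eigenvector of $Q_s^1$ for the eigenvalue $\ell=\|Q_s^1\|$, chosen as a measurable function of $Q_s^1$. It is independent of $Q_s^2$. By (\ref{half}), conditionally on $Q_s^1$, the event $\ip{Q_s^2w}w\le L/(2s)$ has probability at least $1/2$. If this event and $D_s^1$ both occur, then
$$d:=|(Q_s^1-Q_s^2)w|\ge\ell/2\qquad\mathrm{and}\qquad\max_i|Q_s^iw|\le\ell+d\le3d.$$
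In that case (\ref{kappa}) gives $\kappa_s\ge d/3\ge\ell/6$. Hence $\E\big[\|Q_s^1\|\one_{D_s^1}\big]\le12\,\E\kappa_s$, and the same holds for $Q^2$. Integrating, we get $f(S)\le24\eta$.

So $f(S)\le1/4$ implies $f(S)\le24\eta<1/4$. By continuity $f\le24\eta$ everywhere, which proves (\ref{rare}).

\vskip1mm\noindent\emph{Step 3: the Gaussian vectors.}
Put $\widehat Q_s^i=Q_s^i(1-\one_{D_s^i})$ and $q_s=\E\widehat Q_s^2$. Then $\|q_s\|\le\min(1,L/s)$, and
$$G_i=\int_0^\infty q_s\,dB_s^i$$
is a centered Gaussian vector with covariance $\Sigma=\int_0^\infty q_s^2\,ds$. Fix a unit vector $v$. Outside $D_s^1\cup D_s^2$, inequality (\ref{kappa}) gives $|(\widehat Q_s^1-\widehat Q_s^2)v|^2\le L\kappa_s/s$. On $D_s^i$, the same quantity is at most $L^2/s^2\le L\|Q_s^i\|/s$. By independence, (\ref{kappa}) and (\ref{rare}),
\begin{equation}\label{L2}
\sum_{i=1}^2\int_0^\infty\E|(\widehat Q_s^i-q_s)v|^2ds=\int_0^\infty\E|(\widehat Q_s^1-\widehat Q_s^2)v|^2ds\le2L\eta+48L\eta=3000\eta.
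\end{equation}
On $[0,L]$ we have $\widehat Q^i=Q^i$. So (\ref{position}), Lemma \ref{l:Q}(ii) and (\ref{L2}) give
$$1=\sum_{i=1}^2\int_0^L\E|Q_s^iv|^2ds\le6000\eta+4\ip{\Sigma v}v.$$
Therefore $\ip{\Sigma v}v\ge1/8$.

\vskip1mm\noindent\emph{Step 4: conclusion.}
By Lemma \ref{l:Q}(i), $\ip{X_i-G_i}v=\xi+\zeta_\infty$, where
$$\xi=\int_0^\infty\ip{(\widehat Q_s^i-q_s)v}{dB_s^i},\qquad\zeta_S=\int_L^S\one_{D_s^i}\ip{Q_s^iv}{dB_s^i}.$$
The limit $\zeta_\infty$ exists almost surely because $M^i$ converges. Let $\alpha>0$. By (\ref{L2}), $\PP(|\xi|>\alpha)\le55\sqrt\eta/\alpha$. Let $T$ be the first time $s\ge L$ with $U_s^{i,v}\ge\Lambda$. By (\ref{drift}), the quadratic variation of $\zeta$ up to $T$ is at most $\Lambda J_\infty^i$. Using (\ref{rare}) and (\ref{maximal}), we obtain
$$\PP(|\zeta_\infty|>\alpha)\le\PP(T<\infty)+\frac{\E\zeta_T^2}{\alpha^2}\le\frac{e^2}\Lambda+24\eta+\frac{24\Lambda\eta}{\alpha^2}.$$
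With $\Lambda=\alpha/\sqrt\eta$, this is at most $32\sqrt\eta/\alpha+24\eta$. Take $\alpha=r/6$. Since $\sqrt{\ip{\Sigma v}v}>1/3$, the left side of (\ref{stab}) is at most
$$\PP(|\xi|>r/6)+\PP(|\zeta_\infty|>r/6)\le522\sqrt\eta/r+24\eta\le600\sqrt\eta/r.$$
By homogeneity, the estimate holds for all $v\neq0$.
\end{proof}

\noindent{\bf Remark.} The exponent $1/2$ of $\ee$ cannot be increased. Take $n=1$, $\lambda_1=\lambda_2=1/2$, and centered Gaussian $X_1,X_2$ with variances $1$ and $1+\delta$. Then $\ee\sim\delta^2/16$ as $\delta\to0^+$. A bound $C\ee^\gamma/r$ in (\ref{stab}) would give $\E\min(1,|X_i-G_i|/\sqrt\Sigma)=O(\delta^{2\gamma}\log(1/\delta))$. This forces $\Sigma\to1$, and it bounds $\E\cos(X_1/\sqrt\Sigma)-\E\cos(X_2/\sqrt\Sigma)$ by the same order. The latter difference is of order $\delta$, so $\gamma\le1/2$.

\section{Further inequalities for the dual entropy}

\subsection{Inequalities of Brascamp--Lieb type}

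Let $n=r_1+\cdots+r_k$. Let $P_j:\R^n\to\R^{n_j}$, $1\le j\le l$, be surjective linear maps, and let $c_j,d_i\ge0$. For $X=(X_1,\dots,X_k)$ with independent blocks $X_i$ in $\R^{r_i}$, consider
\begin{equation}\label{AJN}
\sum_id_ih(X_i)-\sum_jc_jh(P_jX),
\end{equation}
and let $M_g$ be its supremum over nondegenerate Gaussian blocks. Anantharam, Jog and Nair \cite[Theorem 3]{AJN} proved that (\ref{AJN}) is at most $M_g$ whenever the blocks have finite entropies and finite second moments. (A vector of dimension zero has entropy $0$.) Their theorem contains the entropy power, Zamir--Feder and Brascamp--Lieb inequalities.

\begin{thm}\label{t:AJN}
For independent $X_i\in\cP_{r_i}$,
$$\sum_id_i\hd(X_i)-\sum_jc_j\hd(P_jX)\le M_g,$$
and the constant $M_g$ is optimal.
\end{thm}

\begin{proof}
Optimality is clear, since $\hd=h$ on Gaussian vectors. Assume that $M_g<\infty$, and put $c=\sum_jc_j$. Multiplying one Gaussian block $X_i$ by $t\to\infty$ changes (\ref{AJN}) by at least $(d_i-c)r_i\log t-O(1)$. Hence $d_i\le c$ for all $i$.

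Let $X_i$ be the score of a regular $Y_i$, with $Y_1,\dots,Y_k$ independent. Then $X$ is the score of the regular vector $Y=(Y_1,\dots,Y_k)$. Fix $j$, and choose an invertible matrix $T_j$ whose first $n_j$ rows form $P_j$. Write $T_j^{-t}Y=(Y',P_j'Y)\in\R^{n_j}\times\R^{n-n_j}$. This vector has score $T_jX$. By Fubini's theorem, given almost any value of $P_j'Y$, the vector $Y'$ is regular with score $P_jX$. Let $\psi$ be admissible for $P_jX$. Applying (\ref{main}) to the conditional laws and averaging, we get
$$\E\psi(P_jX)-\log\int e^{-\psi^*}+n_j\log(2\pi)\ge n_j\log(2\pi e)-h(Y'\,|\,P_j'Y).$$
By the chain rule, it follows that
\begin{equation}\label{proj}
\hd(P_jX)\ge n_j\log(2\pi e)+\log|\det T_j|-\sum_ih(Y_i)+h(P_j'Y).
\end{equation}
If $Y$ is Gaussian, then $P_jX$ and $P_j'Y$ are jointly Gaussian and uncorrelated, because $\E[XY^t]=I$. The conditional law of $P_jX$ is then its law, and (\ref{proj}) is an equality.

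By (\ref{main}) and (\ref{proj}), there is a constant $C$, not depending on the laws, such that
$$\sum_id_i\hd(X_i)-\sum_jc_j\hd(P_jX)\le C+\sum_i(c-d_i)h(Y_i)-\sum_jc_jh(P_j'Y),$$
with equality for Gaussian blocks. Apart from $C$, the right side has the form (\ref{AJN}), with nonnegative coefficients and surjective maps $P_j'$. By \cite{AJN}, it is at most its supremum over Gaussian $Y_i$. By the equality just noted, this supremum is $M_g$.
\end{proof}

\noindent{\bf Remark.} This gives a second proof of (\ref{deficit}), without the remainder (\ref{remainder}). In that case the last step is the conditional form of Shannon's inequality discussed by Rioul \cite{Rioul}. The case $k=1$ is closely related to Barthe's reverse Brascamp--Lieb inequality \cite{Barthe}.

Here is a special case for discrete laws. A random sign $\epsilon$ is the score of the density $e^{-|y|}/2$, so $\hd(\epsilon)=\log\pi$. Let $v_1,\dots,v_k\in\R^n$ satisfy $\sum_iv_iv_i^t=I$. For the single map $x\mapsto\sum_ix_iv_i$, with $c_1=1$ and $d_i=|v_i|^2$, one has $M_g=0$; this is the Zamir--Feder case in \cite{AJN}. Theorem \ref{t:AJN} gives, for independent signs $\epsilon_i$ and every convex $\psi:\R^n\to\R$,
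$$\int_{\R^n}e^{-\psi^*}dy\le2^n\exp\E\psi\Big(\sum_i\epsilon_iv_i\Big).$$
The constant $2^n$ is optimal for an orthonormal basis.

\subsection{Monotonicity on the real line}

Let $X\in\cP_1$ be centered, with quantile function $x(u)$, and put
\begin{equation}\label{lorenz}
H_X(u)=\int_u^1x(u')\,du'=\min_{x\in\R}\big\{\E(X-x)_++(1-u)x\big\},\qquad0<u<1.
\end{equation}
Let $X$ be the score of a regular $Y$, with density $\rho$ and distribution function $F_Y$. Since $X$ is a nondecreasing function of $Y$, we have $\rho(y)=\E[X\one_{\{Y>y\}}]=H_X(F_Y(y))$. So (\ref{main}) becomes
\begin{equation}\label{line}
\hd(X)=\log(2\pi e)+\int_0^1\log H_X(u)\,du.
\end{equation}
If $X'$ is centered and independent of $X$, then (\ref{lorenz}) gives $H_X\le H_{X+\delta X'}\le H_X+\delta\,\E|X'|$. By dominated convergence,
\begin{equation}\label{cont}
\hd(X+\delta X')\to\hd(X)\qquad\text{as }\delta\to0^+.
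\end{equation}

The next theorem is the analogue of results of \cite{ABBN,MB,MG} for Shannon's entropy. The choice of weights follows \cite{MB}. Stein kernels, whose behavior under sums was used in a similar way in \cite{CFP}, replace the score functions.

\begin{thm}\label{t:mono}
Let $X_1,\dots,X_k\in\cP_1$ be independent, and put $S_E=\sum_{i\in E}X_i$ for nonempty $E\subset\{1,\dots,k\}$. If $b_E\ge0$ and $\sum_{E\ni i}b_E=1$ for every $i$, then
$$\Nd(X_1+\cdots+X_k)\ge\sum_Eb_E\Nd(S_E).$$
In particular, for independent identically distributed $X_i\in\cP_1$, the sequence $\hd\big((X_1+\cdots+X_k)/\sqrt k\big)$ is nondecreasing.
\end{thm}

\begin{proof}
Center the variables. Put $S=\sum_iX_i$, $\nu=\sum_Eb_E\Nd(S_E)$ and $w_E=\Nd(S_E)/\nu$, so that $\sum_Eb_Ew_E=1$. If some $w_E>1$, the claim follows from (\ref{jensen}). So assume that all $w_E\le1$. With an independent Brownian motion $\beta$, let
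$$T=T_t=S+\beta_t,\qquad T^E=T_t^E=S_E+\beta_{w_Et},\qquad t>0.$$
Let $p$ be the density of $T$, let $g(x)=\E[T\one_{\{T>x\}}]$, and let $\tau=g/p$. Define $g_E$ and $\tau_E$ in the same way from $T^E$.

We have $\E[\beta_t\one_{\{T>x\}}]=tp(x)$. Also $\E[S\one_{\{T>x\}}]\ge0$, since $S$ is centered and $\PP(T>x\,|\,S)$ increases with $S$. Thus $\tau\ge t$. By the heat equation, $\partial_t\E(T-x)_+=p(x)/2$. The minimum in (\ref{lorenz}) for $T$ is attained at the quantile $x_t(u)$, which is $C^1$ in $t$, and $H_T(u)=g(x_t(u))$. Hence
$$\partial_t\log H_T(u)=\frac1{2\tau(x_t(u))}\in\Big(0,\frac1{2t}\Big].$$
We may therefore differentiate (\ref{line}) under the integral, and likewise for $T^E$:
\begin{equation}\label{debruijn}
\frac d{dt}\hd(T)=\frac12\,\E\frac1{\tau(T)},\qquad\frac d{dt}\hd(T^E)=\frac{w_E}2\,\E\frac1{\tau_E(T^E)}.
\end{equation}

Since $\sum_Eb_ES_E=S$ and $\E[\beta_{w_Et}\,|\,S,\beta_t]=w_E\beta_t$, we have $\E[\sum_Eb_ET^E\,|\,T]=T$. As $T-T^E$ is independent of $T^E$, it follows that $g(x)=\sum_Eb_E\,\E g_E\big(x-(T-T^E)\big)$. Dividing by $p(x)$ gives
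$$\tau(T)=\E\Big[\sum_Eb_E\tau_E(T^E)\,\Big|\,T\Big].$$
By Jensen's inequality, and then the Cauchy--Schwarz inequality with $\sum_Eb_Ew_E=1$,
$$\E\frac1{\tau(T)}\le\E\frac1{\sum_Eb_E\tau_E(T^E)}\le\sum_Eb_Ew_E^2\,\E\frac1{\tau_E(T^E)}.$$
In view of (\ref{debruijn}), the function
$$\Delta(t)=\hd(T_t)-\sum_Eb_Ew_E\,\hd\big(T_t^E/\sqrt{w_E}\big)$$
is nonincreasing. By (\ref{affine}) and (\ref{cont}), $\Delta(t)\to0$ as $t\to\infty$, and $\Delta(t)\to\hd(S)-\frac12\log(2\pi e\nu)$ as $t\to0$. Hence $\Nd(S)\ge\nu$.

For the last assertion, let $k\ge2$, and take $b_E=1/(k-1)$ if $E$ has $k-1$ elements and $b_E=0$ otherwise.
\end{proof}

\section{Closing Remarks}

The optimization problem (\ref{HY}) contains a second entropy, which satisfies the entropy power and Brascamp--Lieb inequalities with Shannon's constants and remains finite on discrete laws. For centered square integrable laws, the two entropies are given by control problems that differ only in the direction of the time weight.

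Three questions are left open. First, Theorem \ref{t:mono} is proved only for $n=1$. For $n\ge2$, Theorem \ref{t:EPI} compares the normalized sums of $k$ and $k'$ identically distributed terms when $k$ divides $k'$, and we do not know whether the whole sequence is monotone. Second, Theorem \ref{t:stab} controls every direction under one coupling, but it gives no dimension-free bound for the Euclidean norm $|\Sigma^{-1/2}(X_i-G_i)|$. Third, we have treated only $\phi=-\log$ in (\ref{HY}). The power functions should lead to dual R\'enyi entropies, and we do not know their sharp convolution inequalities.

\begin{thebibliography}{99}

\bibitem{AJN} V. Anantharam, V. Jog and C. Nair, ``Unifying the Brascamp--Lieb inequality and the entropy power inequality,'' arXiv:1901.06619.

\bibitem{ABBN} S. Artstein, K. Ball, F. Barthe and A. Naor, ``Solution of Shannon's problem on the monotonicity of entropy,'' \emph{J. Amer. Math. Soc.}, vol. 17, pp. 975--982, 2004.

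\bibitem{AKM} S. Artstein-Avidan, B. Klartag and V. Milman, ``The Santal\'o point of a function, and a functional form of the Santal\'o inequality,'' \emph{Mathematika}, vol. 51, pp. 33--48, 2004.

\bibitem{Barthe} F. Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol. 134, pp. 335--361, 1998.

\bibitem{CH} E. Chasioti and S. Hoehner, ``Blaschke operations on log-concave functions and entropy inequalities,'' arXiv:2605.17688.

\bibitem{CK} D. Cordero-Erausquin and B. Klartag, ``Moment measures,'' \emph{J. Funct. Anal.}, vol. 268, pp. 3834--3866, 2015.

\bibitem{CC} M. Costa and T. Cover, ``On the similarity of the entropy power inequality and the Brunn--Minkowski inequality,'' \emph{IEEE Trans. Inform. Theory}, vol. 30, pp. 837--839, 1984.

\bibitem{CFM} T. A. Courtade, M. Fathi and D. Mikulincer, ``Stochastic proof of the sharp symmetrized Talagrand inequality,'' arXiv:2407.09465.

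\bibitem{CFP} T. A. Courtade, M. Fathi and A. Pananjady, ``Existence of Stein kernels under a spectral gap, and discrepancy bounds,'' \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, vol. 55, pp. 777--790, 2019.

\bibitem{Eldan} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol. 23, pp. 532--569, 2013.

\bibitem{EM} R. Eldan and D. Mikulincer, ``Stability of the Shannon--Stam inequality via the F\"ollmer process,'' \emph{Probab. Theory Related Fields}, vol. 177, pp. 891--922, 2020.

\bibitem{EGK} N. El Fartass, L. Gavalakis and I. Kontoyiannis, ``$L^1$ stability of the entropy power inequality in $\R^d$ without moment assumptions,'' arXiv:2611.27790.

\bibitem{Fathi} M. Fathi, ``A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure,'' \emph{Electron. Commun. Probab.}, vol. 23, pp. 1--9, 2018.

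\bibitem{Firey} W. J. Firey, ``Polar means of convex bodies and a dual to the Brunn--Minkowski theorem,'' \emph{Canad. J. Math.}, vol. 13, pp. 444--453, 1961.

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inform. Theory}, vol. 51, pp. 1261--1282, 2005.

\bibitem{HY} S. Hou and D. Ye, ``Orlicz addition for measures and an optimization problem for the $f$-divergence,'' arXiv:1606.02155.

\bibitem{KP} B. Klartag and E. Putterman, ``Spectral monotonicity under Gaussian convolution,'' \emph{Ann. Fac. Sci. Toulouse Math.}, vol. 32, pp. 939--967, 2023.

\bibitem{Lehec} J. Lehec, ``A direct proof of the functional Santal\'o inequality,'' \emph{C. R. Math. Acad. Sci. Paris}, vol. 347, pp. 55--58, 2009.

\bibitem{MB} M. Madiman and A. Barron, ``Generalized entropy power inequalities and monotonicity properties of information,'' \emph{IEEE Trans. Inform. Theory}, vol. 53, pp. 2317--2329, 2007.

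\bibitem{MG} M. Madiman and F. Ghassemi, ``Combinatorial entropy power inequalities: a preliminary study of the Stam region,'' \emph{IEEE Trans. Inform. Theory}, vol. 65, pp. 1375--1386, 2019.

\bibitem{Rioul} O. Rioul, ``Optimal transportation to the entropy-power inequality,'' arXiv:1701.08534.

\bibitem{San} F. Santambrogio, ``Dealing with moment measures via entropy and optimal transport,'' \emph{J. Funct. Anal.}, vol. 271, pp. 418--436, 2016.

\bibitem{Stam} A. J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Information and Control}, vol. 2, pp. 101--112, 1959.

\end{thebibliography}

\end{document}
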